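# Does reinforcement learning find the equilibrium of a zero-sum game?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Erev–Roth reinforcement learning converges to equilibrium in almost every two-player constant-sum game, but can cycle forever in rock–paper–scissors. Giving the loser one rematch replaces the probability of winning by a concave transform of it, and we prove that the resulting rule converges in every constant-sum game with positive payoffs.

## 1 Introduction

A player can learn a game by doing more of whatever has paid off. In the standard model of this behavior (Erev and Roth, 1998), each of two players keeps a positive score for each of their moves and repeats three steps:

1. Pick a move with probability proportional to its score.
2. Play it against the opponent's pick.
3. Add the payoff to the score of that move.

We call this the Erev–Roth rule. When payoffs are wins and losses, it is self-play in which a tabular model is refit to all the games it has won.

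Do the strategies converge in constant-sum games? Beggs (2005) proved that average payoffs converge to the value. He also proved that strategies converge to a unique equilibrium if it is pure or if the game is $2\times2$; see also Hopkins and Posch (2005). To our knowledge, the case of mixed equilibria in larger games has remained open. The familiar cycling results (Posch, 1997; Mertikopoulos et al., 2018) do not decide it, because their learning rates are prescribed. An Erev–Roth player who has been losing has smaller scores and so learns faster, which damps oscillations.

We approach the question through an observation of Davis and Recht (2025) about language models. Reinforcing the successes among several answers to one prompt ascends a transform $h$ of the success probability. For a single learner facing a single prompt, all increasing transforms have the same maximizers. In a game, however, the opponent's move can serve as the prompt, and then the curvature of $h$ acts as friction.

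Section 3 describes the resulting family of rules and states our three claims. Section 4 proves one Lyapunov inequality for the whole family. We then treat rejection sampling, which always converges, and the Erev–Roth rule, which converges in almost every game but not in rock–paper–scissors.

## 2 Background: reweighted samples, games, and stochastic approximation

We begin with the calculation of Davis and Recht. Draw $M$ independent answers from a model $\pi_\theta$ that succeeds with probability $q$. Let $R_k$ indicate that answer $k$ succeeds, put $S_k=\sum_{l\ne k}R_l$, and give that answer the weight $Z_k=R_kb_{S_k}$. The count $S_k$ is binomial and independent of answer $k$. A successful answer therefore has expected weight

$$
h'(q):=\sum_{s=0}^{M-1}b_s\binom{M-1}{s}q^s(1-q)^{M-1-s}. \tag{2.1}
$$

Consequently, the weighted average of the log-likelihood gradients has mean $\nabla_\theta h(q)$.

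Next, a game is a finite matrix $A$ with entries in $[0,1]$. The row player receives $A_{ij}$ and the column player receives $1-A_{ij}$. These numbers may also be read as probabilities of winning. We assume throughout that the value $v$ lies in $(0,1)$, and write $\bar v=1-v$. Every constant-sum game with positive payoffs has this form after scaling.

Mixed strategies $(x,y)$ form an equilibrium when $A^\top x\ge v\mathbf 1$ and $Ay\le v\mathbf 1$. By strict complementarity (Goldman and Tucker, 1956), there is an equilibrium $(x^*,y^*)$ with supports $I$ and $J$ such that

$$
(A^\top x^*)_j>v\iff j\notin J,\qquad (Ay^*)_i<v\iff i\notin I. \tag{2.2}
$$

Finally, we need three standard facts. We write $\mathbb E_t$ for expectation given the past, and $\Delta$ for the change in one round.

**(F1)** Suppose that $U_t,\alpha_t,\beta_t,\gamma_t$ are nonnegative and adapted, and that $\mathbb E_t\Delta U_t\le\alpha_tU_t+\beta_t-\gamma_t$. Almost surely on the event $\sum(\alpha_t+\beta_t)<\infty$, the sequence $U_t$ converges and $\sum\gamma_t<\infty$ (Robbins and Siegmund, 1971).

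**(F2)** Suppose that $D_t\ge0$ and $|\Delta D_t|\le C\eta_t$, where $\eta_t\to0$ and $\sum\eta_t=\infty$. If $\sum\eta_tD_t<\infty$, then $D_t\to0$. Indeed, whenever $D_t$ exceeds $\varepsilon$, it stays above $\varepsilon/2$ long enough to add a fixed amount to the sum.

**(F3)** Suppose that $\Delta z_t=(F(z_t)+\epsilon_{t+1}+O(1/t))/t$, where the $\epsilon_t$ are bounded martingale differences and $F$ is smooth on an open set. Almost surely on the event that the path stays in a compact subset of that set, its limit set is a union of complete orbits of $\dot z=F(z)$ (Benaïm, 1999, Sections 4 and 5).

## 3 Reinforcement learning with rematches

Let $X$ and $Y$ be the score vectors, and let $|X|$ and $|Y|$ be their sums. The strategies are $x=X/|X|$ and $y=Y/|Y|$. Initial scores are arbitrary positive numbers. Fix weights $0<b_s\le M/(s+1)$. In each round $t=1,2,\dots$, Algorithm 1 does the following.

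1. Draw $i_1,\dots,i_M$ from $x$ and $j_1,\dots,j_M$ from $y$, independently.
2. Play each $i_k$ against the same move $j_1$, and let $R_k$ indicate a win.
3. Add $Z_k/M$ to $X_{i_k}$ for each $k$.
4. Update $Y$ in the same way, playing each $j_k$ against $i_1$. The game $(i_1,j_1)$ is shared.

Let $q_j=(A^\top x)_j$ be the row player's chance of beating $j$, and let $r_i=1-(Ay)_i$ be the column player's chance of beating $i$. Conditioning on the opponent's move and applying (2.1) gives

$$
\mathbb E_t\Delta X_i=x_i\sum_jy_jA_{ij}h'(q_j),\qquad
\mathbb E_t\Delta Y_j=y_j\sum_ix_i(1-A_{ij})h'(r_i). \tag{3.1}
$$

Thus the row player's scores respond to the gradient of $\sum_jy_jh(q_j)$.

Call a process an *$h$-process* if it satisfies (3.1) and each player's increments are nonnegative and total at most one per round. We consider polynomials $h$ for which, on $[0,1]$,

$$
h'>0,\qquad h'\text{ is nonincreasing},\qquad q\,h'(q)\text{ is nondecreasing}. \tag{3.2}
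$$

These are the transforms that are at least as concave as the identity and at most as concave as the logarithm. The Erev–Roth rule is an $h$-process with $h(q)=q$, whether it adds the payoffs themselves or win indicators. Our claims cover both versions.

**Claim 1.** *If $h$ satisfies (3.2) and is not affine, then in every game the strategies of an $h$-process converge almost surely to an equilibrium.*

The equilibrium need not be unique or fully mixed. Rejection sampling with any $M\ge2$ satisfies the hypothesis.

**Claim 2.** *If the entries of $A$ are algebraically independent over $\mathbb Q$, then the Erev–Roth strategies converge almost surely to the unique equilibrium. In particular, this holds for Lebesgue-almost every game of every size.*

**Claim 3.** *In rock–paper–scissors, from any initial scores, the Erev–Roth strategies fail to converge with positive probability. On an event of positive probability, $x_t-y_t\to0$ and the limit set of $x_t$ is a closed curve around the unique equilibrium.*

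The closest predecessor of Claim 1 is due to Laslier and Laslier (2017). They showed that a single urn converges to the optimal strategy of a tournament when it reinforces the winner among three draws, and can cycle with two draws. Grilli et al. (2017) found a related effect in ecological models. For $2\times2$ games, Hofbauer and Schlag (2000) stabilized imitation dynamics with repeated observations, and Bowling and Veloso (2002) stabilized gradient ascent by learning faster when losing. Claim 1 treats two separate learners in an arbitrary constant-sum game.

## 4 What does the transform do in a game?

Let $\psi$ be the digamma function. It is concave, with $\psi(z+1)-\psi(z)=1/z$ and $\log z-1/z\le\psi(z)\le\log z$. Concavity gives

$$
\psi(z+a)-\psi(z)\ge a/z\qquad(0\le a\le1). \tag{4.1}
$$

Put $\mu=|X|/t$ and $\nu=|Y|/t$. For a pair of mixed strategies $(x^\circ,y^\circ)$, define

$$
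\begin{aligned}
V_t(x^\circ,y^\circ)={}&v\sum_ix_i^\circ\,[\psi(t+1)-\psi(X_i)]+\frac{\mu}{h'(v)}\\
&+\bar v\sum_jy_j^\circ\,[\psi(t+1)-\psi(Y_j)]+\frac{\nu}{h'(\bar v)}.
\end{aligned}
$$

Entropy functions of this type are classical for zero-sum dynamics (Hofbauer and Sigmund, 1998; Beggs, 2005). We borrow the use of a discrete logarithm from Laslier and Laslier. Scores grow at most linearly, so every bracket is bounded below by a constant.

We show that whenever $(x^\circ,y^\circ)$ is an equilibrium,

$$
\mathbb E_t\Delta V_t\le-\frac{D_t}{t+1} \tag{4.2}
$$

for an explicit $D_t\ge0$.

To see this, combine (3.1) and (4.1) to get

$$
(t+1)\,\mathbb E_t\Delta[\psi(t+1)-\psi(X_i)]\le1-\frac1\mu\sum_jy_jA_{ij}h'(q_j). \tag{4.3}
$$

We also have $(t+1)\mathbb E_t\Delta\mu=\sum_jy_jq_jh'(q_j)-\mu$. Set

$$
\rho_j=\sqrt{h'(q_j)/h'(v)},\qquad\hat\mu=\mu/h'(v).
$$

Then $t+1$ times the drift of the first line of $V_t$ is at most

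$$
\sum_jy_j\Big[v-\frac{v\,(A^\top x^\circ)_j\,\rho_j^2}{\hat\mu}+q_j\rho_j^2-\hat\mu\Big]=\sum_jy_j\,[q_j-v-d_j],
$$

where

$$
d_j=(1-\rho_j)(q_j+q_j\rho_j-2v)+\frac{(\hat\mu-v\rho_j)^2}{\hat\mu}+\frac{v\rho_j^2}{\hat\mu}\big((A^\top x^\circ)_j-v\big). \tag{4.4}
$$

The last two terms are nonnegative, and so is the first. If $q_j<v$, then (3.2) gives $\rho_j\ge1$ and $q_j\rho_j\le\sqrt{q_jv}<v$. If $q_j>v$, these inequalities reverse. When $h'$ is strictly decreasing, the first term vanishes only at $q_j=v$.

The second line of $V_t$ likewise contributes at most $\sum_ix_i[r_i-\bar v-\tilde d_i]$. Here $\tilde d_i\ge0$ is (4.4) with the players exchanged. Since the game is constant-sum,

$$
\sum_jy_j(q_j-v)+\sum_ix_i(r_i-\bar v)=0.
$$

This proves (4.2) with $D_t=\sum_jy_jd_j+\sum_ix_i\tilde d_i$.

Three consequences hold almost surely.

**(a)** *$V_t$ converges for all equilibria simultaneously.* Apply (F1) at the vertices of the polytope of equilibria, and use that $V_t$ is affine in $(x^\circ,y^\circ)$.

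**(b)** *The ratios $X_i/t$ for $i\in I$ and $Y_j/t$ for $j\in J$ stay away from zero.* Since $V_t(x^*,y^*)$ is bounded, so is each bracket with a positive coefficient. The bracket for $i$ is at least $\log(t/X_i)$, and similarly for $j$.

**(c)** *At every limit point of $(x,y,\mu,\nu)$, the supports are exactly $I$ and $J$, and $d_j=\tilde d_i=0$ on them.* Here $d_j$ and $\tilde d_i$ are taken at $(x^*,y^*)$. By (b), the state moves by $O(1/t)$ per round within a compact set on which $D$ is Lipschitz. Facts (F1) and (F2) then give $D_t\to0$. By (2.2), the third term of (4.4) excludes moves outside $I$ and $J$, while (b) keeps all moves inside them.

## 5 Rejection sampling

Rejection sampling splits one unit of score equally among the winning tries. Its weights are $b_s=M/(s+1)$, so

$$
h'(q)=\frac{1-(1-q)^M}{q}=\sum_{k=0}^{M-1}(1-q)^k.
$$

This satisfies (3.2), and it is not constant when $M\ge2$.

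The case $h'(q)=2-q$ has a simple implementation. Play once, and add one to the score of the winner's move. The loser then draws a new move and plays it against the same winning move. If the new move wins, add one to its score. This *one-rematch rule* satisfies (3.1).

We now prove Claim 1. A nonconstant, nonincreasing polynomial is strictly decreasing. By (c) and (4.4), every limit point $(\bar x,\bar y,\bar\mu,\bar\nu)$ therefore satisfies

$$
(A^\top\bar x)_j=v\ \ (j\in J),\qquad(A\bar y)_i=v\ \ (i\in I),\qquad\bar\mu=vh'(v),\qquad\bar\nu=\bar vh'(\bar v).
$$

In particular, $\mu_t$ and $\nu_t$ converge.

Fix one limit point. The slack in (2.2) makes $(1-\varepsilon)(x^*,y^*)+\varepsilon(\bar x,\bar y)$ an equilibrium for small $\varepsilon>0$. Since $V_t$ is affine, (a) shows that $V_t(\bar x,\bar y)$ converges. By (b) and the estimates for $\psi$,

$$
V_t(\bar x,\bar y)=v\,\mathrm{KL}(\bar x\,\|\,x_t)+\bar v\,\mathrm{KL}(\bar y\,\|\,y_t)+\text{const}+o(1).
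$$

The weighted sum of divergences thus converges, and it tends to zero along a subsequence. Hence $(x_t,y_t)\to(\bar x,\bar y)$.

It remains to check the moves outside the supports. Suppose that $(A\bar y)_i>v$ for some $i$. Then the right side of (4.3) tends to $1-(A\bar y)_i/v<0$. The process $\psi(t+1)-\psi(X_i)$ is bounded below, yet its drift is eventually at most $-c/t$ for some $c>0$. By (F1), this event has probability zero. The same argument applies to columns, so the limit is an equilibrium. ∎

## 6 Erev–Roth in almost every game

When $h(q)=q$, the first term of (4.4) disappears. From (c) we learn only that limit points have supports $I$ and $J$, with $\mu=v$ and $\nu=\bar v$.

To extract more, apply (F3) to $\xi=X/t$ and $\zeta=Y/t$. Their mean dynamics are

$$
\dot\xi_i=x_i(Ay)_i-\xi_i,\qquad\dot\zeta_j=y_j\big(1-(A^\top x)_j\big)-\zeta_j.
$$

On the limit set, $\xi=vx$ and $\zeta=\bar vy$. Restrict $A$ to $I\times J$ for the rest of this section. Every limit point then lies on a positive solution of

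$$
v\frac{\dot x_i}{x_i}=(Ay)_i-v,\qquad\bar v\frac{\dot y_j}{y_j}=v-(A^\top x)_j,\qquad\sum_ix_i=\sum_jy_j=1. \tag{6.1}
$$

This system is overdetermined, because the differential equations alone do not preserve the two sums. We will show that its positive solutions are constant.

Algebraic independence enters through one property.

**(G)** *Let $B$ be a submatrix of $A$ or $A^\top$ with $k$ rows. Let $U$ and $L$ be complex subspaces of its domain and codomain, spanned by rational vectors, with $\dim U+\dim L\le k$. Then no nonzero $a\in U$ has $Ba\in L$.*

Indeed, the induced map $U\to\mathbb C^k/L$ is injective for some matrix of this shape. One of its maximal minors is therefore a nonzero rational polynomial in the entries, and it cannot vanish at $B$.

Applying (G) to $A^\top x^*=v\mathbf 1$ and $Ay^*=v\mathbf 1$ gives $|I|=|J|=:n$. Taking $L=0$ shows that $A$ is invertible. Hence $(x^*,y^*)$ is the only constant positive solution of (6.1). It is also the only equilibrium, since (2.2) forces every equilibrium to be supported on $I\times J$ and to equalize payoffs there.

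Now suppose that (6.1) has a nonconstant positive solution. We will expand it formally at infinity and compare leading terms. This is an algebraic form of the classical method of dominant balance.

**Choosing variables.** The $2n$ coordinates are real-analytic functions of time. They generate a field $K$ over $\mathbb C$ that is closed under differentiation and has transcendence degree $d\ge1$.

Since $A$ is invertible, (6.1) gives $K=\mathbb C(x,\dot x)$. This field is algebraic over the field generated by a transcendence basis of $\mathbb C(x)$ and the first derivatives of that basis. So $\mathbb C(x)$ has transcendence degree at least $d/2$. The same is true of $\mathbb C(y)$.

Among the transcendence bases of $K$ made of coordinates, one thus takes at least half its elements from $x$, and one takes at least half from $y$. Exchanging elements one at a time, we obtain a basis $f_1,\dots,f_d$ whose first $\lceil d/2\rceil$ elements come from $x$ and whose others come from $y$.

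**Expanding.** Order $\mathbb Q^d$ lexicographically, and denote its unit vectors by $e_k$. Consider formal series $\sum_\gamma g_\gamma f^\gamma$ with complex coefficients and exponents in $\mathbb Q^d$, such that every nonempty subset of the support has a largest element. These Hahn series form an algebraically closed field (MacLane, 1939). We can therefore embed $K$ in it with $f_k\mapsto f^{e_k}$. Write $\deg g$ for the largest exponent of $g$.

The termwise operators $\partial_kf^\gamma=\gamma_kf^\gamma$ are derivations. For $g\ne0$, the series $\partial_kg/g$ equals $(\deg g)_k$ plus terms of negative degree. Moreover,

$$
\dot g=\sum_k\frac{\dot f_k}{f_k}\,\partial_kg\qquad(g\in K),
$$

because both sides are derivations over $\mathbb C$ that agree on a transcendence basis.

Let $\alpha\ge e_1$ be the largest degree of any coordinate. Let $a,b\in\mathbb C^n$ be the coefficients of $f^\alpha$ in $x$ and $y$, with supports $I_0$ and $J_0$. They are not both zero. Each sums to zero, because $x$ and $y$ sum to one.

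By (6.1), each $\dot f_k/f_k$ has degree at most $\alpha$. Let $\ell_k$ be its coefficient of $f^\alpha$, and put $\ell(\gamma)=\sum_k\ell_k\gamma_k$. Comparing coefficients of $f^\alpha$ in (6.1) gives

$$
(Ab)_i=v\,\ell(\deg x_i),\qquad(A^\top a)_j=-\bar v\,\ell(\deg y_j). \tag{6.2}
$$

**Counting dimensions.** There are three cases.

*Both $a$ and $b$ are nonzero.* Say $|I_0|\le|J_0|$; the other case is symmetric. All $y_j$ with $j\in J_0$ have degree $\alpha$, so $A^\top a$ is constant on $J_0$. This contradicts (G), with $U$ the zero-sum vectors on $I_0$ and $L$ the constant vectors on $J_0$.

*Only $a$ is nonzero.* Let $d_x$ be the dimension of the span of the vectors $\deg x_i$. Since $|I_0|$ of these vectors coincide, $|I_0|-1\le n-d_x$. So $a$ lies in a rational subspace of dimension at most $n-d_x$, namely the zero-sum vectors on $I_0$.

By (6.2), $\ell$ vanishes on the span of the $\deg x_i$. Hence $A^\top a$ lies in a rational subspace of dimension at most $d-d_x$. Property (G) forces $(n-d_x)+(d-d_x)>n$, that is, $d_x<d/2$. But the span contains $e_1,\dots,e_{\lceil d/2\rceil}$, a contradiction.

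*Only $b$ is nonzero.* The same count shows that the vectors $\deg y_j$ span a space of dimension less than $d/2$. This space contains the last $\lfloor d/2\rfloor$ unit vectors, so it equals their span. Every $\deg y_j$ then has first entry zero, and so $\deg y_j<e_1\le\alpha$. This contradicts $b\ne0$.

Thus all positive solutions of (6.1) are constant, and Claim 2 follows. ∎

## 7 Rock–paper–scissors

Fix $0<\delta\le1$ and let

$$
A=\tfrac12(\mathbf 1\mathbf 1^\top+G),\qquad G=\delta\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix}.
$$

The unique equilibrium is uniform, and all payoffs are positive when $\delta<1$. Two players with the same strategy each win half the time, so the remaining friction in (4.4) does not act on them. Noise separates their strategies, however. To prove Claim 3, we must show that the dynamics pull them back together.

**The mean dynamics.** The total score grows by one per round, so we shift the clock to make $t=|X|+|Y|$. Put $m=(|X|-|Y|)/t$ and $\Sigma_x=\operatorname{diag}(x)-xx^\top$. On compact sets with $|m|<1$, the process has the form in (F3), with

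$$
\dot x=\frac{\Sigma_xGy}{1+m},\qquad\dot y=\frac{\Sigma_yGx}{1-m},\qquad\dot m=x^\top Gy-m. \tag{7.1}
$$

Let $c=(x+y)/2$. Let $\theta$ be the orthogonal projection of $\frac12(\log x-\log y)$ onto the plane $\mathbf 1^\perp$, and put $w=(\theta,m)$. Near interior points with $w=0$, the pair $(c,w)$ gives smooth coordinates, and $x-c=c-y=\Sigma_c\theta+O(|\theta|^2)$.

Exchanging the players preserves (7.1) and sends $(c,w)$ to $(c,-w)$. Therefore

$$
\dot c=\Sigma_cGc+O(|w|^2). \tag{7.2}
$$

Up to errors of order $|w|^2$, we also have

$$
\dot\theta=-G\Sigma_c\theta-mGc,\qquad\dot m=2\langle\theta,\Sigma_cGc\rangle-m. \tag{7.3}
$$

At $w=0$, equation (7.2) reads $\dot c_i=c_i(Gc)_i$. It conserves $H(c)=-\sum_i\log c_i$, and its nonconstant interior orbits are the closed level curves of $H$.

**Small cycles attract.** We show that along a small periodic orbit, every solution of the linear system (7.3) decays exponentially.

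Identify $\mathbf 1^\perp$ isometrically with $\mathbb C$ so that $G$ is multiplication by $3\mathrm i\omega$, where $\omega=\delta/\sqrt3$. Let $P$ be the cyclic relabeling of moves that acts as $e^{2\pi\mathrm i/3}$. It fixes $m$ and is a symmetry of the equations.

Start the orbit at $c(0)-\mathbf 1/3=\varepsilon>0$. Its angular velocity is $\omega+O(\varepsilon)$, so $c(s+\tau)=Pc(s)$ for some $\tau=2\pi/(3\omega)+O(\varepsilon)$. For $s\in[0,\tau]$, the map $\Sigma_c$ equals $\frac13+O(\varepsilon)$ on the plane, and

$$
Gc=3\mathrm i\omega\varepsilon e^{\mathrm i\omega s}+O(\varepsilon^2),\qquad\Sigma_cGc=\mathrm i\omega\varepsilon e^{\mathrm i\omega s}+O(\varepsilon^2).
$$

Let $\Phi_s$ be the solution operator of (7.3), and put $\Pi=P^{-1}\Phi_\tau$. Since $\Phi_{k\tau}=P^k\Pi^k$, it suffices to show that all eigenvalues of $\Pi$ lie inside the unit disk.

At $\varepsilon=0$, these eigenvalues are $e^{\pm2\pi\mathrm i/3}$ and $e^{-\tau}$. For small $\varepsilon$, they are therefore a nonreal pair $\lambda,\bar\lambda$ and a real number $\lambda_0\in(0,1)$. The product of a skew matrix and a symmetric matrix has trace zero, so Liouville's formula gives

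$$
|\lambda|^2\lambda_0=\det\Pi=e^{-\tau}.
$$

We need only prove that $\lambda_0>e^{-\tau}$.

The eigenvalue $\lambda_0$ is simple, so it has an eigenvector with $m=1$ and $\theta=O(\varepsilon)$. Follow the solution from this vector. On $[0,\tau]$ we have $m=e^{-s}+O(\varepsilon)>0$, and we may write $\theta/m=\mathrm ie^{\mathrm i\omega s}u$ with $u=O(\varepsilon)$. Equation (7.3) and the eigenvector condition become

$$
\dot u=(1-2\mathrm i\omega)u-3\omega\varepsilon+O(\varepsilon^2),\qquad u(\tau)=u(0)+O(\varepsilon^2).
$$

Because $|e^{(1-2\mathrm i\omega)\tau}|$ stays away from one, these force $u=3\omega\varepsilon/(1-2\mathrm i\omega)+O(\varepsilon^2)$ throughout $[0,\tau]$. Thus, for small $\varepsilon$,

$$
\frac{\dot m}{m}=-1+2\omega\varepsilon\operatorname{Re}u+O(\varepsilon^3)=-1+\frac{6\omega^2\varepsilon^2}{1+4\omega^2}+O(\varepsilon^3)>-1.
$$

Integrating gives $\lambda_0=m(\tau)>e^{-\tau}$.

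**The process can stay near a cycle.** Fix such an orbit, at level $H_0$. Write $\Phi_s(c)$ for the solution operator along the orbit starting at $c$. By exponential decay and continuity, there is a $\sigma$ with $\|\Phi_\sigma(c)\|\le\frac12$ for all $c$ near our orbit. Define

$$
Q(c,w)=\int_0^\sigma|\Phi_s(c)w|^2\,ds.
$$

This function is smooth and comparable to $|w|^2$. Along the linearized flow, its derivative is $|\Phi_\sigma(c)w|^2-|w|^2\le-\frac34|w|^2$. The neglected terms contribute $O(|w|^3)$. So for small $r$, the region $N=\{|H-H_0|\le r,\ |w|\le r\}$ excludes the equilibrium, and on it the full dynamics satisfy

$$
\dot Q\le-\tfrac12|w|^2,\qquad|\dot H|\le C|w|^2.
$$

The second bound follows from (7.2). From here on, constants may depend on $N$.

Suppose that at a large time $t_0$ we have $|H-H_0|\le r/2$ and $Q\le\eta$, with $\eta$ small. Stop the process at its first exit time $T$ from $N$, and put $\eta_0=\eta+1/t_0$. Before $T$, Taylor's formula gives

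$$
\mathbb E_t\Delta Q\le-\frac{|w_t|^2}{2t}+\frac C{t^2},\qquad|\mathbb E_t\Delta H|\le\frac{C|w_t|^2}{t}+\frac C{t^2},\qquad|\Delta H|\le\frac Ct.
$$

The first bound yields $\mathbb E\sum_{t_0\le t<T}|w_t|^2/t\le C\eta_0$. By the maximal inequality for nonnegative supermartingales, it also bounds the probability of an exit with $|w|>r$ by $C\eta_0$.

The other two bounds split the change in $H$ into a martingale of variance at most $C/t_0$ and a drift of expected total variation at most $C\eta_0$. The inequalities of Doob and Markov now give $\Pr(T<\infty)\le C\eta_0$. This is less than $\frac12$ when $\eta_0$ is small.

Such a starting state is reached with positive probability. Fix a sequence of moves whose frequencies tend to a point of our orbit. With positive probability, both players follow it for any prescribed number of rounds. With win indicators, we also require that the ties on each move are won alternately. As the number of rounds grows, $H\to H_0$ and $Q\to0$.

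Finally, on the event $T=\infty$, fact (F2) gives $w_t\to0$ almost surely, and the splitting above shows that $H(c_t)$ converges. The limit set therefore lies in one periodic orbit. By (F3), it is the whole orbit. This proves Claim 3. ∎

## 8 What does this tell us?

The terms of (4.4) explain the three outcomes. Accumulating rewards supplies friction whenever a player's overall win rate departs from the value. In almost every game, no oscillation can keep that rate constant, but in rock–paper–scissors one can. A rematch supplies friction whenever the win rate against any single move in use departs from the value, and this suffices in every game.

The mechanism also applies to the policy gradient update studied by Davis and Recht. Consider a symmetric game, $A+A^\top=\mathbf 1\mathbf 1^\top$, that has a fully mixed equilibrium. Let one policy $x=\operatorname{softmax}(\theta)$ supply both the prompt and the $M$ tries, and update

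$$
\theta\leftarrow\theta+\frac{\eta_t}{M}\sum_kZ_k\nabla_\theta\log x_{i_k},\qquad\sum\eta_t=\infty,\quad\sum\eta_t^2<\infty.
$$

If $h'$ is strictly decreasing, then $x_t$ converges almost surely to an equilibrium.

To prove this, note that every equilibrium strategy $u$ has $A^\top u=\frac12\mathbf 1$, and that $\sum_jx_jq_j=\frac12$. Hence $W_u=\sum_iu_ie^{-\theta_i}$ satisfies

$$
\mathbb E_t\Delta W_u\le-\frac{\eta_t}{\sum_ie^{\theta_i}}\sum_jx_j\big(h'(q_j)-h'(\tfrac12)\big)\big(\tfrac12-q_j\big)+C\eta_t^2W_u.
$$

By (F1) and linearity in $u$, all the $W_u$ converge. Since $\sum_i\theta_i$ is conserved, taking $u$ fully mixed shows that $\theta_t$ is bounded. By (F2), every limit point is then an equilibrium. Given two limit points $\theta$ and $\theta'$, take $u=\operatorname{softmax}(\theta)$. The equality $W_u(\theta)=W_u(\theta')$ says that the numbers $e^{\theta_i-\theta_i'}$ have arithmetic mean one. Their geometric mean is also one, so $\theta=\theta'$.

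Our results are asymptotic. Regularized algorithms designed for bandit feedback come with finite-time guarantees (Cai et al., 2023; Fiegel et al., 2025), and we prove no comparable rate. We also leave open which exceptional games besides rock–paper–scissors defeat the Erev–Roth rule, and whether the failure in Claim 3 has probability one.
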